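# Minimax Estimation and Bandwidth Selection for High-Dimensional Banded Matrix-Variate Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Matrix-variate time series often combine large dimensions with a short record. We study the bilinear autoregression of $p_1\times p_2$ matrices whose coefficient matrices have bandwidths $k_1$ and $k_2$. The innovation covariance is unknown and need not be separable. From $T$ transitions, the minimax squared spectral-norm error is of order
$$\min\Big\{1,\ \frac{k_1+\log p_1}{Tp_2}+\frac{k_2+\log p_2}{Tp_1}\Big\}$$
for every $T\ge1$ and all dimensions and bandwidths. A least-squares estimator attains this rate and the minimax Frobenius rate, and it can be computed in polynomial time. We also find the order of the smallest signal at which a bandwidth can be selected consistently. For $p\times p$ data and fixed bandwidths, earlier theory required $T\gg p^3$ for estimation and $T\gg p^5$ for selection. Under a concentration condition on the innovations, one transition suffices for spectral-norm consistency and two suffice for selection.

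*Key words and phrases:* Band, bandwidth selection, high dimension, least squares, matrix time series, minimax rate, spectral norm.

## 1 Introduction

Repeated measurements on a spatial grid, or on a panel of countries and indicators, form a time series of matrices. Chen, Xiao and Yang (2021) described such data by the bilinear autoregression $Y_t=AY_{t-1}B'+E_t$ and developed its theory in fixed dimensions. When only nearby rows and columns interact, it is natural to take $A$ and $B$ banded. This was done by Hsu, Huang and Tsay (2021) for spatio-temporal data, and earlier by Guo, Wang and Yao (2016) for vector series.

The closest work to ours is Jiang, Shen, Li and Gao (2024), who let the dimensions of the banded model diverge. Write $p=\max(p_1,p_2)$. Their Theorem 3.1 bounds the error of each least-squares iterate by that of the preceding one. The resulting squared error, in both the spectral and the Frobenius norm, is $O_p(pp_1p_2/T)$, the same as for their unstructured initial estimator. Their Theorem 3.2 recovers the bandwidths when $p^5/T\to0$ and every row has a large outermost entry.

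Xu, Sarkar, Khare and Michailidis (2026) obtained sharper Frobenius bounds for sparse, group-sparse and low-rank coefficients, under Gaussian innovations with separable covariance. One of their assumptions is a constant bound on the spectral norm of the sample covariance of $\mathrm{vec}(Y_t)$. For entries with variance of order one, this requires $T$ to be at least of order $p_1p_2$. Dou, He, Tiwari and Yao (2025) study estimation and bandwidth selection in a related model with contemporaneous effects. To our knowledge, neither the optimal spectral-norm error nor the signal needed for bandwidth selection has been determined for the banded model.

We make three contributions. First, we determine the minimax spectral and Frobenius rates up to constant factors, with no restriction on the ratio $p_1/p_2$. Second, we attain these rates in polynomial time, even when the bandwidths are unknown. Finally, we show that bandwidth selection is governed by the sum of squares on the outermost diagonals, and we find its critical order. For $p_1=p_2=p$ and bounded bandwidths, the comparison is as follows. Remarks 3.1 and 3.3 discuss the differences in normalization and assumptions.

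| | Jiang et al. (2024) | This paper |
|---|---|---|
| Squared spectral error | $p^3/T$ | $\log p/(Tp)$, optimal |
| Squared Frobenius error | $p^3/T$ | $1/T$, optimal |
| Length for spectral consistency | $T\gg p^3$ | $T\ge1$ |
| Length for bandwidth selection | $T\gg p^5$ | $T\ge2$ |
| Outermost sum of squares | $\log(Tp)\log\log(Tp)/T$ | $\gg 1/(T\sqrt p)$, optimal |

Our proofs use several known ideas. For the tensor normal model, He and Cheng (2026) control spectral norms by showing that an optimizer is Lipschitz in the data, extending it by Kirszbraun's theorem, and applying Gaussian concentration. We use the same device. They identify the mean of the extension by orthogonal equivariance, which is unavailable here, so we control its effect through the normal equations. Lemma S2 is a banded analogue of the bounds of Pisier (2014) on sums of tensor products; bounds of that kind were applied to Kronecker covariance estimation by Franks et al. (2026). Sums of squares along diagonals were used by Qiu and Chen (2012) for banded covariance matrices.

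Section 2 describes the model and the procedures, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material below. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $m\times m$ matrices we use the normalized quantities
$$\langle M,N\rangle=m^{-1}\mathrm{tr}(M'N),\qquad |M|=m^{-1/2}\|M\|_F .$$
Thus $|V\otimes U|=|V||U|$ and $|MN|\le\min(\|M\|_2|N|,\,|M|\|N\|_2)$. For a pair $h=(U,V)$, put
$$|h|^2=|U|^2+|V|^2,\qquad \|h\|_F^2=\|U\|_F^2+\|V\|_F^2,\qquad \|h\|=\max(\|U\|_2,\|V\|_2).$$
Gradients and projections refer to $|\cdot|$. The principal submatrix of $M$ on an index set $J$ is $M_J$. Positive constants $c,C,c_0,C_0$ depend only on the constant $L$ of Section 3.1, and $c,C$ may change from line to line.

## 2 Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$, with $T\ge1$ and $p_1,p_2\ge2$, from the stationary model
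$$Y_t=AY_{t-1}B'+E_t. \tag{2.1}$$
Here $a_{ij}=0$ for $|i-j|>k_1$ and $b_{ij}=0$ for $|i-j|>k_2$, where $1\le k_i\le p_i$. Let
$$n=p_1p_2,\quad y_t=\mathrm{vec}(Y_t),\quad e_t=\mathrm{vec}(E_t),\quad S=B\otimes A,\quad \theta_0=(A,B).$$
We fix the scale by $|A|=|B|$, which identifies $\theta_0$ up to sign. The three rates that appear below are
$$\delta^2=\frac{k_1+\log p_1}{Tp_2}+\frac{k_2+\log p_2}{Tp_1},\qquad \epsilon^2=\frac{k_1}{Tp_2}+\frac{k_2}{Tp_1},\qquad \varphi^2=\frac{k_1p_1}{Tp_2}+\frac{k_2p_2}{Tp_1}.$$

### 2.2 Estimation with Given Bandwidths

Split $\{1,\dots,p_i\}$ into consecutive groups $I_a$ of size $k_i$, the last possibly smaller. Let $J_a$ be the set of indices within distance $k_i$ of $I_a$, and let $U_{[a]}$ be the submatrix of $U$ on $I_a\times J_a$. Denote by $\mathcal B_i$ the space of matrices supported on these blocks. It contains all matrices of bandwidth $k_i$, its elements have bandwidth below $2k_i$, and $\dim\mathcal B_i\le3k_ip_i$. Each index lies in at most three sets $J_a$, so
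$$\max_a\|U_{[a]}\|_2\le\|U\|_2\le\sqrt3\max_a\|U_{[a]}\|_2,\qquad U\in\mathcal B_i. \tag{2.2}$$

Let $\mathcal B=\mathcal B_1\times\mathcal B_2$, and let $\Theta\subset\mathcal B$ consist of the pairs whose blocks all have spectral norm at most $2L$. Projection onto $\Theta$ clips the singular values of each block. We minimize over $\theta=(P,Q)\in\Theta$ the criterion
$$f(\theta)=\frac1{2Tn}\sum_{t=1}^T\|Y_t-PY_{t-1}Q'\|_F^2+\frac12\beta(\theta)^2,\qquad \beta(\theta)=\frac{|P|^2-|Q|^2}2. \tag{2.3}$$
The second term enforces the scale convention, as in Tu et al. (2016).

Since $f$ is not convex, we need a starting value. On $\mathcal B_\otimes=\mathrm{span}\{V\otimes U:(U,V)\in\mathcal B\}$, define
$$|M|_*=\min\Big\{\sum_l|U_l||V_l|:\ M=\sum_lV_l\otimes U_l,\ (U_l,V_l)\in\mathcal B\Big\}.$$
This is $n^{-1/2}$ times the nuclear norm of the rearrangement of $M$ introduced by Van Loan and Pitsianis (1993).

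**Algorithm 1.**

1. With $\lambda=\sqrt\epsilon$, solve the convex problem
$$\check S\in\arg\min_{M\in\mathcal B_\otimes,\ \|M\|_2\le L}\ \frac1{2Tn}\sum_{t=1}^T\|y_t-My_{t-1}\|_2^2+\lambda|M|_*.$$
2. Find a Kronecker product $\check B\otimes\check A$ nearest to $\check S$, with $|\check A|=|\check B|$, by a singular value decomposition. Let $\theta^{(0)}$ be the projection of $(\check A,\check B)$ onto $\Theta$.
3. For $i=0,1,\dots$, let $\theta^{(i+1)}$ be the projection of $\theta^{(i)}-\tau\nabla f(\theta^{(i)})$ onto $\Theta$. The step size $\tau$ is a small constant depending only on $L$.

### 2.3 Determining the Bandwidth

Suppose that $T\ge2$ and that only upper bounds $K_1,K_2$ are known, with $1\le K_i\le p_i$. Put $m=\lfloor T/2\rfloor$. Minimize (2.3), with $K_i$ in place of $k_i$, separately on $Y_0,\dots,Y_m$ and on $Y_m,\dots,Y_T$. Call the two estimates of $A$ so obtained $\hat A^{[1]}$ and $\hat A^{[2]}$. Define
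$$\mu_l=\sum_{|i-j|=l}a_{ij}^2,\qquad \hat\mu_l=\Big|\sum_{|i-j|=l}\hat a^{[1]}_{ij}\hat a^{[2]}_{ij}\Big|,\qquad \psi_1=\frac{\sqrt{p_1\log(2K_1)}}{Tp_2}.$$
For a slowly diverging sequence $\omega$, set
$$\hat k_1=\max\{1\le l\le K_1:\hat\mu_l>\omega\psi_1\}, \tag{2.4}$$
with $\max\emptyset=0$. Define $\hat k_2$ symmetrically.

If the aim is only to estimate $\theta_0$, we use the method of Lepski (1991) instead. For $0\le j\le\lceil\log_2p\rceil$, take the bandwidths $\min(p_i,\lfloor2^jp/p_i\rfloor)$. Let $\hat\theta_j,\delta_j,\epsilon_j$ be the corresponding minimizer and rates. With $c_0,C_0$ from Theorem 3.1, retain the indices for which $\delta_j\le c_0$. Let $\hat\jmath$ be the smallest retained $j$ such that, for every retained $l\ge j$, one choice of sign gives
$$\|\hat\theta_j\mp\hat\theta_l\|\le2C_0\delta_l\quad\text{and}\quad|\hat\theta_j\mp\hat\theta_l|\le2C_0\epsilon_l. \tag{2.5}$$

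## 3 Theoretical Properties

### 3.1 Regularity Conditions

Fix $L\ge4$.

- **C1.** $e_t=\phi(z_t)$, where the $z_t$ are independent standard Gaussian vectors and $\phi$ is $L$-Lipschitz. Moreover, $\mathbb Ee_t=0$ and $\Sigma=\mathrm{Var}(e_t)\succeq L^{-1}I$.
- **C2.** $\sum_{j\ge0}\|S^j\|_2\le L$.
- **C3.** $\|A\|_2\le L$, $\|B\|_2\le L$ and $|A|=|B|\ge L^{-1}$.

Condition C1 allows Gaussian innovations with any well-conditioned covariance. It also allows their Lipschitz transforms, such as independent uniform entries. Neither $\phi$ nor $\Sigma$ is known. For bounded bandwidths, C2 and the upper bounds in C3 follow from Condition A6 of Jiang et al. (2024). The lower bound in C3 is what their Condition A4 requires when $\mathrm{Var}(y_t)$ is well conditioned, and it also appears in Assumption 2 of Xu et al. (2026).

### 3.2 Convergence Rates and Optimality

We begin with the starting value.

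**Proposition 1.** *Let C1–C3 hold and let $\delta\le c_0$. With probability at least $1-p^{-5}$, we have $\min_\pm|\theta^{(0)}\mp\theta_0|\le C\epsilon^{1/8}$.*

This crude bound is enough for our main result.

**Theorem 3.1.** *There are constants $c_0,C_0,c,C$ such that the following holds under C1–C3 whenever $\delta\le c_0$. On an event $\mathcal E$ of probability at least $1-p^{-5}$, the function $f$ has exactly two minimizers $\pm\hat\theta$ on $\Theta$. Let $\hat\theta=(\hat A,\hat B)$ be the one closer to $\theta_0$.*

*(a) On $\mathcal E$,*
$$\max\big(\|\hat A-A\|_2,\|\hat B-B\|_2\big)\le C_0\delta,\qquad |\hat\theta-\theta_0|\le C_0\epsilon .$$

*(b) $\mathbb E\big[(\|\hat A-A\|_F^2+\|\hat B-B\|_F^2)1_{\mathcal E}\big]\le C\varphi^2$.*

*(c) On $\mathcal E$, the iterates of Algorithm 1 satisfy $\min_\pm|\theta^{(i)}\mp\hat\theta|\le(1-c)^i$.*

**Remark 3.1.** (i) By (c), the optimization error is negligible after $C\log(Tp)$ iterations.

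(ii) Jiang et al. (2024) mention the normalization $\|A\|_F=1$. Under it, (a) bounds the total squared Frobenius error by $C(k_1p_1+k_2p_2)/T$ and the total squared spectral error by $Cp_1\delta^2$. For $p_1=p_2=p$ and bounded bandwidths, these are of order $p/T$ and $(\log p)/T$, compared with $p^3/T$.

(iii) For bounded bandwidths one may take the groups $I_a$ to be singletons. The proofs are unchanged apart from the constant in (2.2), and $\hat A,\hat B$ are then exactly banded.

None of the three rates can be improved. Let $\mathcal P$ be the class of models (2.1) that satisfy C1–C3 and have bandwidths at most $k_1,k_2$.

**Theorem 3.2.** *For all $T,p_1,p_2,k_1,k_2$ and every estimator $\tilde\theta$,*
$$\sup_{\mathcal P}\mathbb P\Big\{\min_\pm\|\tilde\theta\mp\theta_0\|\ge c\min(1,\delta)\Big\}\ge\frac17 .$$
*If $\delta\le1$, the same bound holds for $|\cdot|$ with radius $c\epsilon$, and for $\|\cdot\|_F$ with radius $c\varphi$.*

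Since $\Theta$ is bounded, Theorems 3.1 and 3.2 show that the minimax spectral rate is $\min(1,\delta)$ in every regime. In particular, $\delta\to0$ is necessary for spectral-norm consistency. The bandwidths need not be known.

**Corollary 1.** *Let C1–C3 hold and let $\delta\le c_0/2$. With probability at least $1-p^{-4}$, one choice of sign gives $\|\hat\theta_{\hat\jmath}\mp\theta_0\|\le6C_0\delta$ and $|\hat\theta_{\hat\jmath}\mp\theta_0|\le6C_0\epsilon$.*

Next we consider exact recovery of a bandwidth. In the following theorem, $k_i\in\{0,\dots,K_i\}$ denotes the exact bandwidth. The statements for $k_2$ are symmetric.

**Theorem 3.3.** *(a) Let C1–C3 hold, with $T\ge2$, $p\to\infty$, $\omega\to\infty$ and*
$$(K_1p_1+K_2p_2)^2=O(Tp_1p_2). \tag{3.1}$$
*If $k_1=0$ or $\mu_{k_1}\ge2\omega\psi_1$, then $\mathbb P(\hat k_1=k_1)\to1$.*

*(b) Let $1\le K_1\le p_1/2$, with $T$ and $p_2$ arbitrary. For every selector $\tilde k_1$ there is a model satisfying C1–C3 under which $\mathbb P(\tilde k_1\ne k_1)\ge1/7$. In this model $B$ is diagonal, $k_1\le K_1$, and either $k_1=0$ or $\mu_{k_1}\ge c\psi_1$.*

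**Remark 3.2.** Condition (3.1) holds with $T=2$ if $p_1\asymp p_2$ and the $K_i$ are bounded. It holds for all $K_i$ if $p^5/T\to0$. Condition A5 of Jiang et al. (2024) makes $\mu_{k_1}$ larger than $\psi_1$ by a factor exceeding $\sqrt{p_1}$. For bounded $K_1$, rule (2.4) detects a diagonal with entries slightly larger in order than $p_1^{-1/4}(Tp_2)^{-1/2}$. This is below the standard error of a single entry.

Condition C1 limits the dependence among the entries of $E_t$, which is what allows averaging over rows and columns. Without it we still obtain the following bound.

**Proposition 2.** *Let $Y_t$ be a stationary causal solution of (2.1) with i.i.d. centered innovations and fixed bandwidths. Suppose that C3 holds and $\Sigma\succeq L^{-1}I$. Suppose also that, for fixed $b,\gamma_0>0$, the $\alpha$-mixing coefficients of $Y_t$ are at most $\exp(-bj^{\gamma_0})$, and every entry $X$ of $Y_t$ or $E_t$ satisfies $\mathbb P(|X|>s)\le\exp(1-s^{\gamma_0})$. If $T\to\infty$ and $p\le T$, then every minimizer $\hat\theta$ of $f$ on $\Theta$ satisfies*
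$$\min_\pm\|\hat\theta\mp\theta_0\|^2=O_p(T^{-1}\log p).$$

**Remark 3.3.** The tail and mixing assumptions of Proposition 2 are those of Jiang et al. (2024). Condition C1 is more restrictive in both tails and cross-sectional dependence, and our optimality claims concern C1 only.

## 4 Concluding Remarks

In the banded model, least squares attains the minimax spectral and Frobenius rates, and large dimensions can compensate for a short record. Bandwidth selection needs much less signal than row-by-row criteria assume. Our procedures use an upper bound $L$, and we do not claim that (3.1) is necessary. Coefficients with an unknown sparse support, which Jiang et al. (2024) and Xu et al. (2026) also study, are not covered here.

# Supplementary Material

## S1 Proofs

Let $x=(y_0',\dots,y_T')'$ be the data vector, and put
$$\Gamma=\mathrm{Var}(y_t),\qquad \hat\Gamma=\frac1T\sum_{t=1}^Ty_{t-1}y_{t-1}',\qquad G=\frac1T\sum_{t=1}^Te_ty_{t-1}'.$$
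We regard $e_t=y_t-Sy_{t-1}$ as a linear function of $x$. Note that $(k_1+\log p)/(Tp_2)\le\delta^2$. Every statement about rows has a counterpart for columns, obtained by transposing (2.1), which we use without further comment. We first establish six lemmas.

**Lemma S1.** *Let C1–C2 hold and let $r\ge1$.*

*(a) If $F$ is real-valued and 1-Lipschitz, then $\|F(x)-\mathbb EF(x)\|_{L^r}\le C\sqrt r$. Moreover, $L^{-1}I\preceq\Gamma\preceq CI$.*

*(b) Let $w,w^*$ be images of $x$ under deterministic linear maps of norm at most $C$. Let $g,g^*$ be independent standard Gaussian vectors of the same dimensions. For every seminorm $\Psi$,*
$$\|\Psi(ww^{*\prime}-\mathbb Eww^{*\prime})\|_{L^r}\le C\|\Psi(gg^{*\prime})\|_{L^r}.$$

*Proof.* In $y_t=\sum_jS^je_{t-j}$, set the innovations before time $-m$ to zero. By Young's inequality, the resulting data vector is a centered $L^2$-Lipschitz function of a finite Gaussian vector $z$. It converges to $x$ in all moments as $m\to\infty$, so it suffices to treat such functions. Part (a) follows from Gaussian concentration and $\Gamma\succeq\Sigma$.

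For (b) we use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For a locally Lipschitz vector-valued $F$, a convex $\Phi$ and an independent copy $z^*$ of $z$, it states that
$$\mathbb E\,\Phi\big(F(z)-\mathbb EF(z)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2DF(z)z^*\big).$$
Take $\Phi=\Psi^r$ and $F=ww^{*\prime}$. Then $DF\,z^*=(Dw\,z^*)w^{*\prime}+w(Dw^*z^*)'$.

Given $z$, the vector $Dw\,z^*$ is centered Gaussian with covariance at most $C^2I$. By Jensen's inequality, the first term therefore contributes at most $C\|\Psi(gw^{*\prime})\|_{L^r}$. Now condition on $g$ and apply the same two steps to the centered vector $w^*$. This replaces $w^*$ by $Cg^*$. The second term is symmetric. □

For an $n\times n$ matrix $M$, let $\nu(M)$ be the supremum of $\langle M,V\otimes U\rangle$ over $|U|=|V|=1$, where $U$ and $V$ have bandwidths at most $4k_1$ and $4k_2$. A product $P'U$ of elements of $\mathcal B_1$ has bandwidth at most $4k_1$.

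**Lemma S2.** *Under C1–C2, each of $\nu(G)$, $\nu(\hat\Gamma-\Gamma)$ and $\nu(\Gamma^{-1}\hat\Gamma-I)$ is at most $C\epsilon$ with probability at least $1-p^{-10}$.*

*Proof.* By Lemma S1(b), it suffices to bound the moments of $\nu(T^{-1}\sum_tg_tg_t^{*\prime})=\|M\|_2/(T\sqrt n)$, where
$$M_{(i,i^*),(j,j^*)}=\sum_{t=1}^Tg_{t,ij}\,g^*_{t,i^*j^*},\qquad |i-i^*|\le4k_1,\quad|j-j^*|\le4k_2 .$$
For an integer $r$, expand $\mathrm{tr}(MM')^r$. Each term has $2r$ factors, $r$ row labels $(i_s,i_s^*)$ and $r$ column labels. Wick's formula gives a sum over two pairings $\pi,\pi^*$ of the factors, one for $g$ and one for $g^*$. The pairing $\pi$ leaves at most $T^r$ choices of the time indices. It also forces the $i_s$ to be constant on each of $u(\pi)$ classes, and the $j_s$ on each of $v(\pi)$ classes. The pairing $\pi^*$ acts in the same way on the starred indices.

Form a bipartite graph on the $u=u(\pi)+u(\pi^*)$ row classes by joining the class of $i_s$ to that of $i_s^*$ for each $s$. No vertex is isolated, so the graph has $\kappa\le u/2$ components. Put $w_i=\min(8k_i+1,p_i)$ and $m_i=\lceil\sqrt{p_iw_i}\rceil$. Assigning labels along a spanning forest shows that the number of admissible row labelings is at most
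$$p_1^\kappa w_1^{u-\kappa}\le(p_1w_1)^{u/2}\le m_1^u .$$
The same argument applies to the columns. Let $F$ be an $m_1\times m_2$ standard Gaussian matrix. A second use of Wick's formula gives
$$\mathbb E\,\mathrm{tr}(MM')^r\le T^r\Big(\sum_\pi m_1^{u(\pi)}m_2^{v(\pi)}\Big)^2=T^r\{\mathbb E\,\mathrm{tr}(FF')^r\}^2\le T^rp^2\{C(m_1+m_2+r)\}^{2r}.$$
Take $r=\lceil5\log p\rceil$. Then $m_1+m_2+r\le C\sqrt{k_1p_1+k_2p_2}$, so the $L^{2r}$ norm of $\|M\|_2/(T\sqrt n)$ is at most $C\epsilon$. Markov's inequality completes the proof. □

Let each of $X_t,X_t^*$ stand for $Y_{t-1}$ or $E_t$, and define
$$\Xi_{XX^*}(V)=\frac1{Tp_2}\sum_{t=1}^TX_tVX_t^{*\prime},\qquad H(Q)=\Xi_{YY}(Q'Q).$$
Let $J_a^+\supset J_a$ be the set of row indices within distance $4k_1$ of $I_a$. It has at most $9k_1$ elements.

**Lemma S3.** *Let C1–C2 hold, let $V$ be deterministic with $\|V\|_2\le C$, and write $\Xi=\Xi_{XX^*}(V)$. Then $\|\mathbb E\Xi\|_2\le C|V|$. For $r\ge1$, the $L^r$ norm of $\|(\Xi-\mathbb E\Xi)_{J_a^+}\|_2$ is at most*
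$$C\sqrt{\frac{k_1+r}{Tp_2}}+C\,\frac{k_1+r}{Tp_2}.$$
*If $\delta\le1$, then $\max_a\|(\Xi-\mathbb E\Xi)_{J_a^+}\|_2\le C\delta$ with probability at least $1-p^{-10}$.*

*Proof.* Write $V=\sum_ls_lv_lv_l^{*\prime}$ for a singular value decomposition. For unit vectors $u,w$, Lemma S1(a) gives
$$|\mathbb E\,u'X_tVX_t^{*\prime}w|\le\sum_ls_l\,\mathbb E|u'X_tv_l\cdot w'X_t^*v_l^*|\le C\sum_ls_l\le Cp_2|V|.$$
For the deviation, Lemma S1(b) reduces the problem to $(Tp_2)^{-1}F(I_T\otimes V)F^{*\prime}$. Here $F,F^*$ are independent Gaussian matrices with at most $9k_1$ rows and $Tp_2$ columns. Given $F^*$, the matrix $(I_T\otimes V)F^{*\prime}$ has rank at most $9k_1$. Hence the spectral norm of its product with $F$ has conditional $L^r$ norm at most $C\sqrt{k_1+r}\,\|F^*\|_2$. The $L^r$ norm of $\|F^*\|_2$ is at most $C\sqrt{Tp_2+k_1+r}$, which proves the moment bound. The last claim follows with $r=11\log p$ and a union bound. □

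Let $\Omega$ be the set of data vectors that satisfy the following bounds and their column counterparts:
$$\nu(G)+\nu(\hat\Gamma-\Gamma)+\nu(\Gamma^{-1}\hat\Gamma-I)\le C\epsilon, \tag{S1}$$
$$\|\Xi_{XX}(I)_{J_a^+}\|_2\le C,\qquad \zeta_a:=\|\{H(B)-\mathbb EH(B)\}_{J_a}\|_2\le C\delta, \tag{S2}$$
for all $a$ and $X\in\{Y,E\}$. Under C1–C3 and $\delta\le1$, Lemmas S2 and S3 give $\mathbb P(\Omega)\ge1-9p^{-10}$. On $\Omega$,
$$\sum_t\|UX_t\|_F^2\le CTn|U|^2,\qquad \|\Xi_{XX^*}(V)_{J_a}\|_2\le C\|V\|_2, \tag{S3}$$
for all $U$ of bandwidth at most $4k_1$ and all $V$. The first bound follows from (S2) by summing over the row groups. The second follows from (S2) and the Cauchy–Schwarz inequality.

For $\theta=(P,Q)$ and $h=(U,V)$ in $\mathcal B$, define the symmetric bilinear map
$$q(\theta,h)=\Big((Tn)^{-1/2}\{(Q\otimes U+V\otimes P)y_{t-1}\}_{t=1}^T,\ \langle P,U\rangle-\langle Q,V\rangle\Big)\in\mathbb R^{Tn+1}.$$
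Put $\mathbf e=((Tn)^{-1/2}\{e_t\}_{t=1}^T,0)$ and $\rho(\theta)=\frac12q(\theta+\theta_0,\theta-\theta_0)-\mathbf e$. Then
$$f(\theta)=\tfrac12\|\rho(\theta)\|_2^2,\qquad\langle\nabla f(\theta),h\rangle=\rho(\theta)'q(\theta,h).$$
Write $\Lambda(\theta,\theta^*;h,h^*)=q(\theta,\theta^*)'q(h,h^*)$, and let $\Lambda_0$ be its expectation for fixed arguments.

**Lemma S4.** *Let C1–C3 hold and let $\delta\le c_0$. On $\Omega$, for all arguments in $\mathcal B$:*

*(a) $\|q(\theta,h)\|_2\le C\|\theta\||h|$ and $|\mathbf e'q(h,h^*)|\le C\epsilon|h||h^*|$;*

*(b) $|\Lambda_0|\le C|\theta||\theta^*||h||h^*|$ and $|\Lambda-\Lambda_0|\le C\epsilon\|\theta\|\|\theta^*\||h||h^*|$;*

*(c) $\Lambda_0(\theta_0,h;\theta_0,h)\ge L^{-3}|h|^2$ and $\|q(\theta_0,h)\|_2\ge c|h|$.*

*Proof.* Part (a) follows from (S3) and (S1).

Apart from a nonrandom term, $\Lambda$ is a sum of four terms $\langle\hat\Gamma,Q'V\otimes P'U\rangle$. In each term, $P$ and $Q$ come one from each of $\theta,\theta^*$, and $U$ and $V$ come one from each of $h,h^*$. We have $|\langle\Gamma,Q'V\otimes P'U\rangle|\le\|\Gamma\|_2|P||Q||U||V|$, and by (S1),
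$$|\langle\hat\Gamma-\Gamma,Q'V\otimes P'U\rangle|\le C\epsilon|Q'V||P'U|. \tag{S4}$$
This proves (b).

For (c), put $u=\langle A,U\rangle$ and $v=\langle B,V\rangle$. Then
$$|B\otimes U+V\otimes A|^2+(u-v)^2=|A|^2|h|^2+u^2+v^2\ge L^{-2}|h|^2 .$$
Together with $\Gamma\succeq L^{-1}I$, this gives the first claim. The difference $(\Lambda-\Lambda_0)(\theta_0,h;\theta_0,h)$ is the sum of $\langle U\{H(B)-\mathbb EH(B)\},U\rangle$, its column counterpart, and $2\langle\hat\Gamma-\Gamma,B'V\otimes U'A\rangle$. By (S2) and (S4), it is at most $C\delta|h|^2$ in absolute value. □

For $0<\eta\le1$, let $\mathcal N=\{\theta\in\mathcal B:\|\theta-\theta_0\|\le\eta\}\subset\Theta$. In the next lemma, only one of the two points has to be close to $\theta_0$ in spectral norm. This is why a starting value that is accurate only in $|\cdot|$ suffices.

**Lemma S5.** *Under the conditions of Lemma S4, $\eta$ and then $c_0$ can be chosen, depending only on $L$, so that the following holds on $\Omega$. The gradient $\nabla f$ is $C$-Lipschitz on $\Theta$. If $\theta_1\in\mathcal N$, $\theta_2\in\Theta$ and $|\theta_2-\theta_1|\le3\eta$, then*
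$$\langle\nabla f(\theta_2)-\nabla f(\theta_1),\theta_2-\theta_1\rangle\ge c|\theta_2-\theta_1|^2. \tag{S5}$$
*In particular, $f$ is strongly convex on $\mathcal N$.*

*Proof.* The Hessian at $\theta$ is the form $q(\theta,h)'q(\theta,h^*)+\rho(\theta)'q(h,h^*)$. By Lemma S4(a,b), it is bounded by $C|h||h^*|$ on $\Theta$.

Put $h=\theta_2-\theta_1$, $u=q(\theta_1,h)$ and $v=q(h,h)$. Since $\rho(\theta_2)=\rho(\theta_1)+u+v/2$, the left side of (S5) equals
$$(u+v/2)'(u+v)+\rho(\theta_1)'v .$$
As $\|h\|\le C$, Lemma S4 gives
$$\|u\|_2\ge(c-C\eta)|h|,\qquad\|v\|_2^2\le C(\eta^2+\epsilon)|h|^2,\qquad|\rho(\theta_1)'v|\le C(\eta+\epsilon)|h|^2 .$$
This proves (S5) for small $\eta$ and $c_0$. Finally, the $|\cdot|$-diameter of $\mathcal N$ is at most $2\sqrt2\,\eta<3\eta$. □

**Lemma S6.** *Under C3, every $\theta=(P,Q)$ satisfies $\min_\pm|\theta\mp\theta_0|^2\le4L^2\{|Q\otimes P-S|^2+\beta(\theta)^2\}$.*

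*Proof.* With $u=\langle P,A\rangle$ and $v=\langle Q,B\rangle$,
$$\begin{aligned}|\theta-\theta_0|^2|\theta+\theta_0|^2&=(|\theta|^2+|\theta_0|^2)^2-4(u+v)^2\\&\le2|\theta|^4+2|\theta_0|^4-16uv=8\{|Q\otimes P-S|^2+\beta(\theta)^2\}.\end{aligned}$$
One of the two factors on the left is at least $|\theta_0|^2\ge2L^{-2}$. □

We now prove the results of Section 3.

**Proof of Proposition 1.** Work on $\Omega$. Let $\Delta=\check S-S$, and let $D$ be its orthogonal projection onto $\{B\otimes U+V\otimes A:(U,V)\in\mathcal B\}$.

We start with the usual cone argument (Negahban and Wainwright, 2011). After rearrangement, $D$ has rank at most two, and the row and column spaces of $\Delta-D$ are orthogonal to those of $S$. Hence
$$|D|_*\le\sqrt2|D|,\qquad |\check S|_*\ge|S|_*+|\Delta-D|_*-|D|_* .$$
The matrix $S$ is feasible by C2, and $\nu(G)\le\lambda/2$ for small $c_0$. Comparing the objective at $\check S$ and at $S$ therefore gives
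$$\frac1{Tn}\sum_t\|\Delta y_{t-1}\|_2^2+\lambda|\Delta-D|_*\le3\lambda|D|_* .$$
Since $|D|\le\|\Delta\|_2\le2L$, it follows that
$$|\Delta|\le|\Delta|_*\le C|D|\le C,\qquad\frac1{Tn}\sum_t\|\Delta y_{t-1}\|_2^2\le C\lambda. \tag{S6}$$

Explicitly, $D=B\otimes U+V\otimes A-|S|^{-2}\langle\Delta,S\rangle S$. Here $U\in\mathcal B_1$ satisfies $|B|^2\langle U,X\rangle=\langle\Delta,B\otimes X\rangle$ for all $p_1\times p_1$ matrices $X$, and $V$ is defined symmetrically. Take $X=uw'$ for unit vectors $u,w$. The nuclear norm of $B\otimes X$ is at most $p_2\|B\|_2$, so $\|U\|_2\le\|\Delta\|_2\|B\|_2/|B|^2\le C$. Likewise $\|V\|_2\le C$.

Thus $D$ is a sum of three Kronecker products whose factors lie in $\mathcal B_1,\mathcal B_2$ and have bounded spectral norm. Expanding $\Delta$ as in the definition of $|\Delta|_*$ and using (S1), we get
$$|\langle D'\Delta,\Gamma^{-1}\hat\Gamma-I\rangle|\le C\epsilon|\Delta|_*\le C\epsilon .$$
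Since $\langle D'\Delta,I\rangle=|D|^2$, this yields
$$|D|^2\le\frac1{Tn}\sum_t(\Delta y_{t-1})'D\Gamma^{-1}y_{t-1}+C\epsilon\le C\sqrt\lambda+C\epsilon .$$
The last step uses (S6), $\|D\Gamma^{-1}\|_2\le C$, and (S3) with $U=I$.

Hence $|\check B\otimes\check A-S|\le2|\Delta|\le C\epsilon^{1/8}$. Now apply Lemma S6, and note that projection onto $\Theta$ does not increase the distance to $\pm\theta_0$. □

**Proof of Theorem 3.1.** For $x\in\Omega$, let $\tilde\theta=(\tilde A,\tilde B)$ be the unique minimizer of $f$ on $\mathcal N$. We bound its error and then identify it with $\hat\theta$.

*Step 1: the normalized Frobenius error.* By (S5), the first-order condition at $\tilde\theta$, and Lemma S4(a),
$$c|\tilde\theta-\theta_0|^2\le-\langle\nabla f(\theta_0),\tilde\theta-\theta_0\rangle=\mathbf e'q(\theta_0,\tilde\theta-\theta_0)\le C\epsilon|\tilde\theta-\theta_0|.$$
So $\tilde\theta$ lies in the closed convex set $\mathcal N_0=\{\theta\in\mathcal N:|\theta-\theta_0|\le C\epsilon\}$.

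*Step 2: stability in the data.* Take $x,x^*\in\Omega$, and mark quantities computed from $x^*$ with a star. Fix $\theta=(P,Q)\in\mathcal N$ and $h=(U,V)\in\mathcal B$. Put $M=Q\otimes U+V\otimes P$ and $r_t=\mathrm{vec}(R_t)$, where
$$R_t=PY_{t-1}Q'-AY_{t-1}B'-E_t .$$
Then
$$Tn\langle\nabla f(\theta)-\nabla f^*(\theta),h\rangle=\sum_t(r_t-r_t^*)'My_{t-1}+\sum_t(M'r_t^*)'(y_{t-1}-y^*_{t-1}).$$
We have $\sum_t\|r_t-r_t^*\|_2^2\le C\|x-x^*\|_2^2$, and $\sum_t\|My_{t-1}\|_2^2\le CTn|h|^2$ by Lemma S4(a). Also $M'r_t^*=\mathrm{vec}(U'R_t^*Q+P'R_t^*V)$. Apply (S3) to $U'P$, $U'A$ and $U'$, and its column counterpart to $Q'V$, $B'V$ and $V$. This gives $\sum_t\|M'r_t^*\|_2^2\le CTn|h|^2$. Therefore
$$|\nabla f(\theta)-\nabla f^*(\theta)|\le C(Tn)^{-1/2}\|x-x^*\|_2 .$$
By (S5) and the two first-order conditions,
$$c|\tilde\theta^*-\tilde\theta|^2\le\langle\nabla f(\tilde\theta^*)-\nabla f^*(\tilde\theta^*),\tilde\theta^*-\tilde\theta\rangle .$$
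Thus $x\mapsto\tilde\theta$ is $C(Tn)^{-1/2}$-Lipschitz on $\Omega$.

Kirszbraun's theorem extends a Lipschitz map from a subset of a Euclidean space into another Euclidean space without increasing its constant. Extend $\tilde\theta$ to all $x$ in this way, and compose the extension with the projection onto $\mathcal N_0$. Write the result as $\bar\theta+W$, where $\bar\theta=(\bar A,\bar B)\in\mathcal N_0$ is its expectation and $W=(W_1,W_2)$.

For unit vectors $u,w$, the function $u'W_1w$ has Lipschitz constant at most $C\sqrt{p_1/(Tn)}=C(Tp_2)^{-1/2}$. By Lemma S1(a),
$$\|u'W_1w\|_{L^r}\le C\sqrt{r/(Tp_2)}. \tag{S7}$$
For each block, take $1/4$-nets of the two unit spheres, with at most $9^{4k_1}$ pairs. A union bound with $r=C(k_1+\log p)$, together with (2.2), gives $\|W_1\|_2\le C\delta$ with probability at least $1-p^{-10}$. The same holds for $W_2$.

*Step 3: the spectral error.* So far, $\bar\theta$ is known to be within $C\epsilon$ of $\theta_0$ only in $|\cdot|$. Because it is deterministic, this will suffice. Put
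$$Z(Q)=A\,\Xi_{YY}\{(Q-B)'Q\}-\Xi_{EY}(Q).$$
The blocks of the gradient of $f$ with respect to $P$ are
$$\{\nabla_Pf(\theta)\}_{[a]}=(P-A)_{[a]}H(Q)_{J_a}+\{Z(Q)+\beta(\theta)P\}_{[a]}. \tag{S8}$$
Since $A\in\mathcal B_1$, we have $(AM)_{[a]}=A_{[a]}M_{J_a}$ for every $M$. Also $\mathbb E\,\Xi_{EY}(\bar B)=0$. Lemma S3 thus gives, with probability at least $1-2p^{-10}$,
$$\max_a\|Z(\bar B)_{[a]}\|_2\le C\delta+C|\bar B-B|\le C\delta .$$
Let $\mathcal E$ be the intersection of this event, its column counterpart, $\Omega$, and $\{\|W\|\le C\delta\}$. Then $\mathbb P(\mathcal E)\ge1-15p^{-10}\ge1-p^{-5}$.

On $\mathcal E$ we have $\|\tilde B-\bar B\|_2\le C\delta$, so (S3) gives $\max_a\|Z(\tilde B)_{[a]}\|_2\le C\delta$. Step 1 gives $|\beta(\tilde\theta)|\le C\epsilon$. Moreover, $\mathbb EH(B)\succeq L^{-1}|B|^2I$. By (S2) and (S3),
$$H(\tilde B)_{J_a}\succeq(L^{-3}-C\delta-C\eta)I\succeq cI,$$
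provided $\eta$ was chosen small enough. Define $P^\circ\in\mathcal B_1$ by
$$(P^\circ-A)_{[a]}=-\{Z(\tilde B)+\beta(\tilde\theta)\tilde A\}_{[a]}\{H(\tilde B)_{J_a}\}^{-1}.$$
By (2.2), $\|P^\circ-A\|_2\le C\delta<\eta$, so $(P^\circ,\tilde B)\in\mathcal N$. By (S8), the blocks of $\nabla_Pf(\tilde\theta)$ equal $(\tilde A-P^\circ)_{[a]}H(\tilde B)_{J_a}$. The first-order condition now gives
$$0\le\langle\nabla_Pf(\tilde\theta),P^\circ-\tilde A\rangle\le-c|P^\circ-\tilde A|^2. \tag{S9}$$
Hence $\tilde A=P^\circ$. The same argument applies to $\tilde B$. Thus $\|\tilde\theta-\theta_0\|\le C\delta$ and $\nabla f(\tilde\theta)=0$.

*Step 4: global optimality and computation.* For $\theta=(P,Q)\in\Theta$, Lemma S4(a,b) gives
$$f(\theta)-f(\theta_0)\ge c\{|Q\otimes P-S|^2+\beta(\theta)^2\}-C\epsilon .$$
Note that $f$ is even and $\Theta$ is symmetric. By Lemma S6, any minimizer $\hat\theta$ on $\Theta$ satisfies $|\hat\theta-\tilde\theta|\le C\sqrt\epsilon\le3\eta$ after a change of sign. Then (S5) gives
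$$c|\hat\theta-\tilde\theta|^2\le\langle\nabla f(\hat\theta),\hat\theta-\tilde\theta\rangle\le0.$$
So $\hat\theta=\tilde\theta$, which proves uniqueness and (a).

The proof of Proposition 1 applies on $\Omega$, so $|\theta^{(0)}-\hat\theta|\le\eta$ after a change of sign. Whenever $|\theta^{(i)}-\hat\theta|\le\eta$, Lemma S5 and $\nabla f(\hat\theta)=0$ give
$$|\theta^{(i+1)}-\hat\theta|^2\le(1-2c\tau+C\tau^2)|\theta^{(i)}-\hat\theta|^2 .$$
Part (c) follows by induction.

*Step 5: a linear expansion.* Define an operator $\mathcal H$ on $\mathcal B$ and an element $s\in\mathcal B$ by
$$\langle\mathcal Hh,h^*\rangle=\Lambda_0(\theta_0,h;\theta_0,h^*),\qquad\langle s,h\rangle=\mathbf e'q(\theta_0,h).$$
By Lemma S4(c), $\mathcal H\succeq L^{-3}I$. We claim that
$$\hat\theta-\theta_0=\xi+R,\qquad\xi=\mathcal H^{-1}s,\qquad\mathbb E(|R|^21_{\mathcal E})\le C\epsilon^4. \tag{S10}$$

Write $\hat h=(\hat U,\hat V)=\hat\theta-\theta_0$. On $\mathcal E$, stationarity says that for all $h=(U,V)\in\mathcal B$,
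$$\langle s,h\rangle=\Lambda(\theta_0,\hat h;\theta_0,h)+\Lambda(\theta_0,\hat h;\hat h,h)+\tfrac12\Lambda(\hat h,\hat h;\hat\theta,h)-\mathbf e'q(\hat h,h).$$
By Lemma S4, the second and fourth terms are at most $C\epsilon^2|h|$ in absolute value. So is the third. For its $\Lambda_0$ part use Lemma S4(b). For the rest use (S4) with $|\hat V'\hat B||\hat U'U|\le C\epsilon|h|$, and the symmetric bound.

In $(\Lambda-\Lambda_0)(\theta_0,\hat h;\theta_0,h)$, the two mixed terms are at most $C\epsilon^2|h|$ by (S4). There remain $\langle\hat U\{H(B)-\mathbb EH(B)\},U\rangle$ and its column counterpart. The former is at most $\chi|U|$ in absolute value, where
$$\chi^2=p_1^{-1}\sum_a\zeta_a^2\|(\bar A-A+W_1)_{[a]}\|_F^2 .$$
Lemma S3 with $r=4$ gives $\|\zeta_a\|_{L^4}\le C\epsilon$. By (S7), each entry of $W_1$ has $L^4$ norm at most $C(Tp_2)^{-1/2}$. Hence
$$\mathbb E\chi^2\le C\epsilon^2\{|\bar A-A|^2+k_1/(Tp_2)\}\le C\epsilon^4,$$
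which proves (S10).

Next, write $\mathcal H^{-1}h=(U_h,V_h)$. Then
$$\langle\xi,h\rangle=\frac1{Tn}\sum_te_t'v_t,\qquad v_t=(B\otimes U_h+V_h\otimes A)y_{t-1}. \tag{S11}$$
For deterministic $h$, the summands are martingale differences, so $\mathbb E\langle\xi,h\rangle^2\le C|h|^2/(Tn)$. Summing over orthonormal bases of $\mathcal B_1$ and $\mathcal B_2$ gives
$$\mathbb E\|\xi\|_F^2\le C\,\frac{p_1\dim\mathcal B_1+p_2\dim\mathcal B_2}{Tn}\le C\varphi^2 .$$
Finally, $\|R\|_F^2\le p|R|^2$. Since $k_1\le\min(p_1,Tp_2)$, we have $pk_1^2/(Tp_2)^2\le k_1p_1/(Tp_2)$. With the symmetric bound, this gives $p\epsilon^4\le2\varphi^2$ and proves (b). □

**Proof of Theorem 3.2.** We use Birgé's lemma (Massart, 2007, Corollary 2.18). For laws $\mathbb P_0,\dots,\mathbb P_N$ with $N\ge1$ and disjoint events $F_0,\dots,F_N$, it gives
$$\min_j\mathbb P_j(F_j)\le\max\Big\{\frac67,\ \frac{\max_j\mathrm{KL}(\mathbb P_j,\mathbb P_0)}{\log(N+1)}\Big\}. \tag{S12}$$

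Take standard Gaussian innovations, $A=\frac12I+\Delta$ and $B=|A|I$. Here $\Delta$ is banded, has zero diagonal, and satisfies $\|\Delta\|_2\le\frac14$. Then $\|S\|_2\le\frac12$, and C1–C3 hold. Within each family below, $|\Delta|$ is constant, and hence so is $B$.

For two members of a family, the transitions contribute $\frac T2\mathrm{tr}\{(S-S^*)\Gamma(S-S^*)'\}$ to the divergence. The initial law contributes at most $C\|\Gamma-\Gamma^*\|_F^2\le C\|S-S^*\|_F^2$, because $\Gamma=\sum_jS^jS^{j\prime}$ and $I\preceq\Gamma\preceq\frac43I$. Thus
$$\mathrm{KL}\le CTp_2\|\Delta-\Delta^*\|_F^2 .$$
Put $\gamma^2=c_1\min\{(Tp_2)^{-1},(k_1+\log p_1)^{-1}\}$, with $c_1$ a small constant.

*First family.* There are $m\ge k_1p_1/2$ positions with $0<|i-j|\le k_1$. Consider sign matrices supported on these positions. By Hoeffding's inequality and the nets of Step 2 above, at least half of them have spectral norm at most $C\sqrt{k_1+\log p_1}$. This collection is closed under negation, and a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of all sign matrices. We can therefore choose at least $\max(2,e^{m/8}/2)\ge e^{cm}$ of its members at mutual Hamming distance above $m/4$.

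Let $\Delta$ range over $\gamma$ times these matrices. The divergences are at most $Cc_1m$, and distinct members satisfy
$$\|\Delta-\Delta^*\|_F^2\ge\gamma^2k_1p_1/2,\qquad\|\Delta-\Delta^*\|_2^2\ge|\Delta-\Delta^*|^2\ge\gamma^2k_1/2 .$$

*Second family.* Let $\Delta$ have a single nonzero entry $\gamma\sqrt{\log p_1}$, at a position with $|i-j|=1$. There are at least $p_1$ choices. The divergences are at most $Cc_1\log p_1$, and the spectral distances are at least $\gamma\sqrt{\log p_1}$.

In both families $|A+A^*|\ge1$ and $\|A-A^*\|_2\le\frac12$, so a change of sign does not reduce any of these distances. By (S12), every estimator errs by at least half the separation, with probability at least $1/7$, under some member of the family. Exchanging rows and columns and taking the largest of the resulting bounds proves the theorem. □

**Proof of Corollary 1.** Let $j_0\ge0$ be the smallest index with $2^{j_0}p\ge\max_ik_ip_i$. For $j\ge j_0$, the working bandwidths are at least $k_1,k_2$. Also $\epsilon_{j_0}\le2\epsilon$ and $\delta_{j_0}\le2\delta\le c_0$.

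There are at most $p$ indices. So with probability at least $1-p^{-4}$, Theorem 3.1(a) holds for all retained $j\ge j_0$. On that event $j_0$ satisfies (2.5), and hence $\hat\jmath\le j_0$. The result follows from (2.5) with $j=\hat\jmath$ and $l=j_0$, and the triangle inequality. □

**Proof of Theorem 3.3.** (a) We first give a tail bound for $\xi$. Suppose that $h$ is measurable with respect to the innovations up to time 0, so that $v_t$ in (S11) is predictable. By C1 and Gaussian concentration, for every real $u$,
$$\mathbb E\exp\Big(u\sum_te_t'v_t-\tfrac12L^2u^2\sum_t\|v_t\|_2^2\Big)\le1 .$$
On $\Omega$, Lemma S4(a) gives $\sum_t\|v_t\|_2^2\le CTn|h|^2$. Normalizing $h$ and applying Markov's inequality, we obtain
$$\mathbb P\big\{|\langle\xi,h\rangle|>C|h|\sqrt{r/(Tn)},\ \Omega\big\}\le2e^{-r},\qquad r>0. \tag{S13}$$

Now compute $\epsilon$ and $\delta$ with $K_i$ in place of $k_i$. Since $K_1p_1+K_2p_2\ge p$, condition (3.1) gives $\delta^2=O(p^{-1}\log p)$ and $\epsilon^2=O\{(Tn)^{-1/2}\}$. Thus Theorem 3.1 and (S10) apply to both halves of the sample. The signs of the two estimates do not affect $\hat\mu_l$.

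Put $\sigma=(Tp_2)^{-1/2}$. Let a subscript $l$ denote the vector of entries of the first matrix at positions with $|i-j|=l$. It has at most $2p_1$ coordinates. For $b=1,2$,
$$\hat a_l^{[b]}=a_l+\xi_l^{[b]}+R_l^{[b]},\qquad\max_l\|R_l^{[b]}\|_2=O_p(\sqrt{p_1}\,\epsilon^2)=O_p(\sigma).$$
By (S13), a fixed unit linear form in $\xi_l^{[b]}$ exceeds $C\sigma\sqrt r$, on the corresponding set $\Omega$, with probability at most $2e^{-r}$. A net argument gives $\max_l\|\xi_l^{[b]}\|_2=O_p(\sigma\sqrt{p_1})$.

The vector $\xi_l^{[1]}$ is determined at time $m$, where the second half begins. It is therefore an admissible direction in (S13) for the second half. A union bound over $l$ gives
$$\max_l\big|\xi_l^{[1]\prime}\xi_l^{[2]}\big|=O_p\big\{\sigma^2\sqrt{p_1\log(2K_1)}\big\}=O_p(\psi_1).$$
It follows that $\max_{l>k_1}\hat\mu_l=O_p(\psi_1)$. If $k_1\ge1$, then also
$$\hat\mu_{k_1}=\mu_{k_1}+O_p(\sigma\sqrt{\mu_{k_1}}+\psi_1)=\mu_{k_1}\{1+o_p(1)\},$$
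because $\sigma^2\le\psi_1=o(\mu_{k_1})$. This proves (a).

(b) We use a mixture over random signs, as in Ingster and Suslina (2003). For $1\le l\le K_1$, the $p_1-l\ge p_1/2$ pairs $\{i,i+l\}$ form disjoint paths. Hence they contain a matching with at least $p_1/4$ pairs. Put
$$u=c_1\sqrt{\log(2K_1)/p_1}\le c_1,\qquad\gamma^2=u/(Tp_2).$$
Let $M$ be symmetric, with diagonal entries $1/4$, an entry $\pm\gamma$ on each matched pair, and zeros elsewhere. Take standard Gaussian innovations, $A=|M|^{-1/2}M$ and $B=|M|^{1/2}I$. For small $c_1$, conditions C1–C3 hold, $k_1=l$, and $\mu_l\ge p_1\gamma^2/2=c_1\psi_1/2$. Let $\mathbb P_l$ be the mixture over independent uniform signs, and let $\mathbb P_0$ be the law for $M=I/4$.

Given the signs, different matched pairs of rows are independent, and so are different columns. One pair in one column gives a bivariate autoregression. Let $\Upsilon(v)$ be the $2(T+1)$-dimensional covariance matrix of its path when the off-diagonal coefficient is $v$. By the moving-average representation, the first two derivatives of $\Upsilon$ are bounded in spectral norm on $|v|\le\frac14$, uniformly in $T$. Also $\Upsilon(0)\succeq cI$. Hence the matrices $N_\pm=\Upsilon(0)^{-1/2}\Upsilon(\pm\gamma)\Upsilon(0)^{-1/2}-I$ satisfy
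$$\|N_\pm\|_2\le C\gamma,\qquad\|N_++N_-\|_2\le C\gamma^2 .$$

Let $\ell_\pm$ be the likelihood ratios of one pair of rows with respect to $\mathbb P_0$. For signs $s,s^*$, Gaussian integration gives
$$\log\mathbb E_0(\ell_s\ell_{s^*})=-\frac{p_2}2\log\det(I-N_sN_{s^*})=\frac{p_2}2\mathrm{tr}(N_sN_{s^*})+O(Tp_2\gamma^4).$$
This quantity is $O(u)$, and its average over $s,s^*$ is $O(Tp_2\gamma^4)=O(u^2)$. Therefore $\mathbb E_0\{(\ell_++\ell_-)/2\}^2\le1+Cu^2$. Multiplying over the pairs, we obtain
$$\mathrm{KL}(\mathbb P_l,\mathbb P_0)\le\log\mathbb E_0\Big(\frac{d\mathbb P_l}{d\mathbb P_0}\Big)^2\le Cp_1u^2=Cc_1^2\log(2K_1).$$
For small $c_1$, the claim follows from (S12) applied to the events $\{\tilde k_1=l\}$, $0\le l\le K_1$. □

**Proof of Proposition 2.** In this proof, constants may also depend on $k_1,k_2,b,\gamma_0$. Let $\zeta$ be the largest absolute entry of $\hat\Gamma-\Gamma$ and $G$. Each entry is the average of a centered sequence whose mixing coefficients and tails are bounded by stretched exponentials, uniformly over the entries.

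For the sum of $T$ terms of such a sequence, Theorem 1 of Merlevède, Peligrad and Rio (2011) bounds the probability of exceeding $v>1$ in absolute value by
$$T\exp(-cv^{\gamma_1})+2\exp(-cv^2/T)$$
for some $\gamma_1>0$. There are at most $2p^4$ entries and $p\le T$, so $\zeta=O_p(\sqrt{T^{-1}\log p})$. Assume from now on that $\zeta$ is small.

Every row of $M=\hat B\otimes\hat A-S$ has at most $9k_1k_2$ nonzero entries. Hence
$$\langle M\hat\Gamma,M\rangle\ge(L^{-1}-C\zeta)|M|^2,\qquad|\langle G,M\rangle|\le C\zeta|M| .$$
The inequality $f(\hat\theta)\le f(\theta_0)$ gives $|M|+|\beta(\hat\theta)|\le C\zeta$. By Lemma S6, $|\hat\theta-\theta_0|\le C\zeta$ after a change of sign.

If $V$ has bandwidth at most $4k_2$, then $\sum_{j,j^*}|V_{jj^*}|\le Cp_2|V|$. Uniformly over such $V$, the entries of $\Xi_{YY}(V)$ and $\Xi_{EY}(V)$ are therefore within $C\zeta|V|$ of their means. These means are $O(|V|)$ and zero, respectively. Thus $H(\hat B)_{J_a}\succeq cI$ and $\|Z(\hat B)_{[a]}\|_2\le C\zeta$ for all $a$.

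The argument from (S8) to (S9), with $\Theta$ in place of $\mathcal N$, now gives $\|\hat A-A\|_2\le C\zeta$. The bound for $\hat B$ is symmetric. □
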